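# On the Shared Latent Dimension of Diffusion Models: A Square-Root Law for Latent Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** One autoencoder often supplies the latent space for diffusion models on many datasets. We ask how many latent coordinates it needs when each of $M$ domains lies near a $d$-dimensional subspace. A shared projector can need $Md$ coordinates, and a linear encoder with an arbitrary decoder can need $2d$. For nonlinear autoencoders, we show that the worst case is exactly $d+M-1$ when $M\le\sqrt d+1$. Beyond this point the cost nearly stops growing: $d+O(\sqrt d\log^{3/2}M)$ coordinates always suffice, with Lipschitz constants polynomial in $d$ and $M$. The upper bounds append channels to a frozen source encoder, while the lower bounds hold for every continuous encoder. For domains spanned by members of a common basis, we determine the number of extra coordinates up to constants for all $d$ and $M$. For curved domains, the square-root law fails.

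## 1 Introduction

Latent diffusion models generate data in the code space of an autoencoder [RBL+22]. The autoencoder is expensive to train, so it is commonly frozen and reused as new datasets arrive.

Yu and Yu [YY26] analyzed this practice for a source and a target near two linear subspaces. They showed that a frozen projector leaves a score error governed by the principal angles. They also showed that a shared projector removes the signal part of this error once it contains both subspaces. For $M$ domains of dimension $d$, this remedy can require $Md$ coordinates. Practical autoencoders are nonlinear, a case that they leave open. This leads to our question: *how many coordinates must be added to a $d$-dimensional latent space so that one autoencoder serves $M$ domains?*

The statistical theory of diffusion models explains how they adapt to one or several low-dimensional components [CHZW23, WC26], and how they respond to Wasserstein shifts [LCZY26]. It does not determine the size of a shared representation.

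The closest results come from sampling theory and metric geometry. A linear encoder is injective on a union of subspaces exactly when it is injective on all pairwise sums, so it needs $2d$ coordinates in the worst case [LD08]. Stable linear encoders exist with $O(d+\log M)$ coordinates [BD09], and nonlinear terminal embeddings have the same order [CIR24]. The general union theorem of [MM16] uses $2d+1$ coordinates for two pieces. All of these worst-case guarantees at least double the latent dimension. Topological limits of autoencoders on manifolds are studied in [KS24].

Appending a domain label does not solve the problem. A label is discontinuous where domains meet and unstable where they nearly meet. Our contributions are as follows.

- **One channel per domain is necessary at first.** Theorem 2 shows that every continuous encoder can need $\min\{M-1,\lfloor\sqrt d\rfloor\}$ extra coordinates, even at arbitrarily small principal angles. Theorem 3 replaces $\sqrt d$ by $d/2$ for curved domains.
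- **After $\sqrt d$ flat domains, further domains are almost free.** Proposition 4 serves all domains by appending $M-1$ channels to a frozen encoder. Theorem 5, our main result, does so with $O(\sqrt d\log^{3/2}M)$ channels.
- **Retraining saves little dimension in the worst case.** Proposition 7 gives the exact shared dimension of every pair of subspaces. Theorem 8 combines the bounds and gives the sharp order for domains with a common basis.

In particular, polynomially many $d$-dimensional flat domains always fit into $(1+o(1))d$ latent coordinates.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $B^\dagger$ for the pseudoinverse, and $P_V^\perp=I-VV^\top$. The probability simplex on $[M]=\{1,\dots,M\}$ is $\Delta_M$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and absolute. Throughout, $M\ge2$, $1\le d\le D$, and
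$$R(d,M):=\min\Big\{d,\ \sqrt{d\log(1+M^2/d)}\Big\}.$$

## 2 Preliminaries

We recall the diffusion model and then define the shared latent dimension.

### 2.1 Diffusion Models

**Framework.** The Ornstein–Uhlenbeck process has $X_t\mid X_0\sim\mathcal N(\alpha(t)X_0,h(t)I_D)$, where $\alpha(t)=e^{-t/2}$ and $h(t)=1-e^{-t}$. By Tweedie's formula, its marginal density satisfies
$$\nabla\log p_t(x)=\frac{\alpha(t)\,\mathbb E[X_0\mid X_t=x]-x}{h(t)}.$$

**Score Matching.** The risk of a score model $s$ is
$$\mathcal L(s):=\frac1{T-t_0}\int_{t_0}^T\mathbb E\|s(X_t,t)-\nabla\log p_t(X_t)\|^2\,dt .$$

### 2.2 Source-target Setting

Domain $1$ is the source and the other domains are targets. We use the model of [YY26] with $M$ components.

**Assumption 1.** A sample from $p_i$ is $A_iz_i+\varepsilon_i$. The matrix $A_i\in\mathbb R^{D\times d_i}$ has orthonormal columns, $d_i\le d$, and $z_i$ has a finite second moment. The noise $\varepsilon_i\sim\mathcal N(0,\sigma_i^2I_D)$ is independent of $z_i$, with $\sigma_i\ge0$.

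Let $\mathcal X_i=\operatorname{col}(A_i)$ and $\mathcal X=\bigcup_i\mathcal X_i$. An *autoencoder* of dimension $k$ is a pair of Lipschitz maps $\Phi:\mathbb R^D\to\mathbb R^k$ and $\Psi:\mathbb R^k\to\mathbb R^D$. It is *lossless* if $\Psi(\Phi(x))=x$ on $\mathcal X$. The *shared latent dimension* $k^*(\mathcal X)$ is the least dimension of a lossless autoencoder. We use the same terms for curved $\mathcal X_i$.

This number is a threshold for the score risk. Let $\mathcal S(k,L)$ consist of the measurable models
$$s(x,t)=\frac{\alpha(t)\,\Psi_t(\Phi_t(x/\alpha(t)))-x}{h(t)},\tag{2.1}$$
where $\Phi_t:\mathbb R^D\to\mathbb R^k$ and $\Psi_t:\mathbb R^k\to\mathbb R^D$ are $L$-Lipschitz. For suitable $L$, this class contains the frozen and mixed network classes of [YY26] with latent dimension $k$.

**Lemma 1.** *Let $X_0\sim\sum_i\omega_ip_i$ with all $\omega_i>0$. Suppose Assumption 1 holds, each $z_i$ has full support, and $\sigma_i^2\le t_0$. Keep $T$, the subspaces, the weights and the latent laws fixed.*

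*(a) If $k<k^*(\mathcal X)$, then for every $L$ there is $c_L>0$, depending also on these fixed data, such that $(T-t_0)\inf_{s\in\mathcal S(k,L)}\mathcal L(s)\ge c_L/t_0$ for all small $t_0$.*

*(b) If $(\Phi,\Psi)$ is lossless and $K=\operatorname{Lip}(\Psi\circ\Phi)$, then the corresponding model (2.1) satisfies $(T-t_0)\mathcal L(s)\le4(K+1)^2D\,(T+\log(1/t_0))$.*

Thus the signal-mismatch error of order $1/t_0$ can be removed exactly when $k\ge k^*(\mathcal X)$.

## 3 Main Results

Section 3.1 gives lower bounds for arbitrary encoders. Section 3.2 extends a frozen encoder. Section 3.3 compares the two.

### 3.1 Irreducible Error under Any Shared Latent

**Theorem 2.** *For all $d$ and $M$, there are an integer*
$$r\ge\max\big\{\min\{M-1,\lfloor\sqrt d\rfloor\},\ cR(d,M)\big\}$$
*and a union $\mathcal X$ of $M$ coordinate subspaces of dimension $d$ with the following property. For every continuous $\Phi:\mathcal X\to\mathbb R^k$ with $k<d+r$, there are $x,x'\in\mathcal X$ such that*
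$$\Phi(x)=\Phi(x'),\qquad\|x\|,\|x'\|\le1,\qquad\|x-x'\|\ge\tfrac12 .$$
*In particular, $k^*(\mathcal X)\ge d+r$. The latter bound also holds for unions in which all principal angles to the source are arbitrarily small.*

For any decoder, even a randomized one, a target concentrated at one of $x,x'$ is generated with $W_2$ error at least $1/4$. This happens even when the latent diffusion is exact.

The obstruction also survives perturbation. Tilt the coordinate subspaces by angles at most $\epsilon$, possibly destroying their intersections. A lossless autoencoder for the tilted union moves $x$ and $x'$ by at most $(1+K)\epsilon$, where $K=\operatorname{Lip}(\Psi\circ\Phi)$. Hence $k<d+r$ forces $1+K\ge1/(4\epsilon)$.

For curved domains, the cost of one channel per domain persists much longer.

**Theorem 3.** *Let $d\ge2$ and $r=\min\{M-1,\lfloor d/2\rfloor\}$. There are smooth, compactly supported maps $F_1=0,F_2,\dots,F_M:\mathbb R^d\to\mathbb R^r$, with arbitrarily small $C^2$ norms, such that the union of their graphs has no continuous injection into $\mathbb R^{d+r-1}$.*

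### 3.2 Achievability under Frozen Reuse

We now freeze the source encoder, append channels, and choose one decoder for all domains. The first construction allows curved domains and a nonlinear source encoder. Its new channels are reconstruction errors, in the spirit of the distance coordinate in [MM16].

**Proposition 4.** *Let $\Phi_0:\mathbb R^D\to\mathbb R^d$ be $L_0$-Lipschitz. Suppose each of the sets $\mathcal X_1,\dots,\mathcal X_M\subset\mathbb R^D$ has an $L_1$-Lipschitz decoder $\Psi_i$ with $\Psi_i\circ\Phi_0=\mathrm{id}$ on $\mathcal X_i$. Define*
$$\Phi(x)=\Big(\Phi_0(x),\ \big(\|x-\Psi_i(\Phi_0(x))\|\big)_{i=1}^{M-1}\Big)\in\mathbb R^{d+M-1}.$$
*Then $\operatorname{Lip}(\Phi)^2\le L_0^2+(M-1)(1+L_0L_1)^2$, and $(\Phi,\Psi)$ is lossless for some $\Psi$ with $\operatorname{Lip}(\Psi)^2\le1+L_1^2$.*

By Theorem 3, this dimension is exactly optimal for curved domains when $M\le d/2+1$. Flat domains admit a much smaller one.

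**Theorem 5 (Square-root law).** *Let $V\in\mathbb R^{D\times d}$ be a frozen projector with orthonormal columns. Let $\mathcal X_1,\dots,\mathcal X_M$ be subspaces of dimension at most $d$ whose principal angles with $\operatorname{col}(V)$ are all at most $\theta<\pi/2$. Then there is a lossless autoencoder $(\Phi,\Psi)$ with*
$$\Phi(x)=(V^\top x,\rho(x))\in\mathbb R^{d+r},\qquad r\le\min\big\{d,\ C\sqrt d\,\log^{3/2}(2M)\big\},$$
*such that $\rho=0$ on $\mathcal X_1$ and*
$$\operatorname{Lip}(\Phi),\ \operatorname{Lip}(\Psi)\le(2dM)^C/\cos\theta .$$

Source signals keep their codes, padded with zeros. The bounds do not depend on $D$, on the angles between domains, or on how the domains intersect. Misalignment with the source affects only the Lipschitz constants.

The proof must separate up to $M$ points with the same frozen code, and must do so stably as these points merge into clusters. A sample of about $d/q$ members of a cluster controls a typical further member outside $q$ directions. If samples from two clusters control a common domain, a short linear sketch separates the clusters. Otherwise, a short nonlinear hash separates them. Balancing $q$ against $d/q$ gives $\sqrt d$.

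The next corollary transfers these constructions to generation.

**Corollary 6.** *Let $(\Phi,\Psi)$ be lossless on $\mathcal X$, and let $K=\operatorname{Lip}(\Psi\circ\Phi)$. For every law $p$ on $\mathbb R^D$ and every output law $\widehat q$ of a latent sampler, both with finite second moments,*
$$W_2(p,\Psi_\#\widehat q)\le\operatorname{Lip}(\Psi)\,W_2(\Phi_\#p,\widehat q)+(1+K)\big(\mathbb E_p\operatorname{dist}(X,\mathcal X)^2\big)^{1/2}.$$

Suppose the autoencoder is built from estimated subspaces with $\|P_{\widehat A_i}^\perp A_i\|\le\epsilon$. For every mixture of the $p_i$, the last factor is then at most $\epsilon\max_i(\mathbb E\|z_i\|^2)^{1/2}+\sqrt D\max_i\sigma_i$. The error consists of latent sampling error, subspace estimation error and ambient noise. It has no additive misalignment term.

### 3.3 Mixed Source-target Training

Mixed training may replace the encoder altogether. For two domains, the answer is explicit for every pair of subspaces.

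**Proposition 7.** *If one of two subspaces contains the other, then $k^*(\mathcal X_1\cup\mathcal X_2)=\max\{d_1,d_2\}$. Otherwise, $k^*(\mathcal X_1\cup\mathcal X_2)=\max\{d_1,d_2\}+1$. In both cases the minimum is attained with $\operatorname{Lip}(\Phi)\operatorname{Lip}(\Psi)<5$.*

By comparison, the containment condition of [YY26] can require $d_1+d_2$ coordinates.

Let $r^*(d,M)$ be the maximum of $k^*(\mathcal X)-d$ over all $D$ and all unions of $M$ subspaces of dimension at most $d$.

**Theorem 8.** *(a) If $M\le\sqrt d+1$, then $r^*(d,M)=M-1$.*

*(b) For all $d$ and $M$,*
$$cR(d,M)\le r^*(d,M)\le\min\big\{M-1,\ d,\ C\sqrt d\,\log^{3/2}(2M)\big\}.$$
*For every union, the upper bound is achieved with Lipschitz constants at most $(2dM)^C$.*

*(c) Restrict the maximum to unions in which each subspace is spanned by members of one common basis of $\mathbb R^D$. Then, for all $d$ and $M$, it is*
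$$\asymp\min\Big\{d,\ \sqrt{d\log(1+M^2/d)}\Big\}.$$

For $M=\lceil d^a\rceil$ with fixed $a>0$, this gives $r^*(d,M)=d^{\min\{a,1/2\}+o(1)}$. The dimensions in (a) and (b) are achievable with any frozen projector that is injective on each domain. In the worst case, retraining therefore saves no coordinates when $M\le\sqrt d+1$. In general, it reduces the worst-case number of extra coordinates by at most a factor $O(\log^{3/2}M)$.

## 4 Discussion

Once the autoencoder is nonlinear, the size of the principal angles no longer determines the shared latent dimension. Two orthogonal domains need one extra coordinate, while $\sqrt d$ nearly parallel domains can need about $\sqrt d$.

The results have several limits. A polylogarithmic gap in $M$ remains for general subspaces, and we do not prove polynomial Lipschitz constants in Theorem 8(c). Theorem 5 is an existence result and gives no efficient training procedure. Its Lipschitz constants multiply the ambient noise in Corollary 6. Finally, the constant error in Theorem 2 concerns a worst-case target, which is the relevant notion when the autoencoder is fixed before the target law is known. For a fixed law, Lemma 1 gives a positive constant that may be very small.

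## A Additional Key Definitions

**Classical tools.** Besides Hoeffding's lemma and invariance of domain, we use the following results.

- *Borsuk–Ulam* [Mat03]. Every continuous $f:S^k\to\mathbb R^k$ has $f(v)=f(-v)$ for some $v$.
- *Kirszbraun* [Kir34]. A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant.
- *Johnson–Lindenstrauss* [JL84]. A finite Euclidean set $\mathcal N$ has a map $J$ into dimension $O(\log(2|\mathcal N|))$ with $\frac12\|a-b\|\le\|J(a)-J(b)\|\le\|a-b\|$ on $\mathcal N$.
- *Gaussian matrices* [DS01, Gor88]. Let $\Gamma$ be an $m\times p$ standard Gaussian matrix and $\gamma\sim\mathcal N(0,I_p)$. If $p\le m$, then $\mathbb P(\sigma_{\min}(\Gamma)\le\sqrt m-\sqrt p-s)\le e^{-s^2/2}$ for $s>0$. For every nonempty $U\subset S^{p-1}$, we have $\mathbb E\inf_{v\in U}\|\Gamma v\|\ge\sqrt{m-1}-\mathbb E\sup_{v\in U}\langle\gamma,v\rangle$.

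**Graph maps.** In the setting of Theorem 5, put
$$F_i:=P_V^\perp A_i(V^\top A_i)^\dagger,\qquad\tau:=\tan\theta .$$
Then $V^\top F_i=0$ and $\|F_i\|\le\tau$. Moreover, $\mathcal X_i\subset\{Vy+F_iy:y\in\mathbb R^d\}$, with equality if $d_i=d$.

**Separating pairs.** Let $\Lambda\ge1$. Let $G:\mathbb R^D\to\mathbb R^{m_1}$ be linear with $\|G\|\le\Lambda$, and let $g:\Delta_M\to\mathbb R^{m_2}$ be $\Lambda$-Lipschitz for the $\ell_1$ norm. Consider any $y,i,j$ with $\delta:=\|F_iy-F_jy\|>0$, and any $w,w'\in\Delta_M$ such that
$$\|F_ly-F_iy\|\le\delta/\Lambda\ \ (l\in\operatorname{supp}w),\qquad\|F_ly-F_jy\|\le\delta/\Lambda\ \ (l\in\operatorname{supp}w').\tag{A.1}$$
We call $(G,g)$ *$\Lambda$-separating* if, in every such case,
$$\|G(F_iy-F_jy)\|\ge\delta\quad\text{or}\quad\|g(w)-g(w')\|\ge1 .\tag{A.2}$$
This property is preserved when $\Lambda$ increases.

## B Proof of Auxiliary Lemmas

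**Proof of Lemma 1.** Write $X_0=S+\varepsilon$, where $S$ is the signal. Its law has support $\mathcal X$. Let $v_t=\sqrt{Dh(t)}/\alpha(t)$, so that $\|X_t/\alpha(t)-X_0\|_{L^2}=v_t$.

Optimality of conditional expectation gives $\|\mathbb E[X_0\mid X_t]-X_0\|_{L^2}\le v_t$. Also $\|\varepsilon\|_{L^2}\le\sqrt{Dt_0}\le v_t$. Hence both $X_t/\alpha(t)$ and $\mathbb E[X_0\mid X_t]$ are within $2v_t$ of $S$ in $L^2$.

Put $\mathrm{err}(\Phi,\Psi)=\|\Psi(\Phi(S))-S\|_{L^2}$. If $\Psi_t\circ\Phi_t$ is $K$-Lipschitz, Tweedie's formula gives
$$\Big|\frac{h(t)}{\alpha(t)}\|s(X_t,t)-\nabla\log p_t(X_t)\|_{L^2}-\mathrm{err}(\Phi_t,\Psi_t)\Big|\le2(K+1)v_t.\tag{B.1}$$
For a lossless pair, the squared score error is therefore at most $4(K+1)^2D/h(t)$. Integrating proves (b).

For (a), let $e_0$ be the infimum of $\mathrm{err}$ over $L$-Lipschitz pairs of dimension $k$. Suppose $e_0=0$. Translate a minimizing sequence so that $\Phi(0)=0$. Then $\|\Psi(0)\|\le\mathrm{err}+(1+L^2)\|S\|_{L^2}$ is bounded. The Arzelà–Ascoli theorem and Fatou's lemma give a Lipschitz limit with $\mathrm{err}=0$. By continuity it is lossless on $\mathcal X$, contradicting $k<k^*(\mathcal X)$.

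Thus $e_0>0$. For small $t_0$ and $t\in[t_0,2t_0]$, inequality (B.1) bounds the $L^2$ score error below by $\alpha(t)e_0/(2h(t))$. Squaring and integrating proves (a). ∎

The next lemma follows the antipodal-pair method of van Kampen and Flores; see [Mat03].

**Lemma 9.** *Let $J_1,\dots,J_M\subset[N]$ have size $r$. Let $\ell_1,\dots,\ell_N$ be linear forms on $\mathbb R^r$. Suppose that for every $u\ne0$ there is an $i$ with $\ell_a(u)<0$ for all $a\in J_i$. Put $\mathcal X_i=\{x\in\mathbb R^N:x_{J_i}=0\}$. Then every continuous $\Phi:\bigcup_i\mathcal X_i\to\mathbb R^{N-1}$ identifies two points of the unit ball at distance at least $1/2$.*

**Proof.** The function $\min_i\max_{a\in J_i}\ell_a(u)$ is continuous, positively homogeneous and negative away from $0$. After scaling the forms, it is at most $-1$ when $\|u\|\ge1/4$. Fix a continuous $\kappa:[0,1]\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$.

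For $v\in S^{N-1}$, let $u=v_{J_1}\in\mathbb R^r$. Obtain $b(v)$ from $v$ by multiplying the coordinates in $J_1$ by $\kappa(\|u\|)$. Then $b$ is odd and $\sqrt3/2\le\|b(v)\|\le1$. Define
$$x(v)_a=c_a(u)\,b(v)_a,\qquad c_a(u)=\min\{1,(1+\ell_a(u))_+\}.$$
If $\|u\|\le1/4$, then $x(v)\in\mathcal X_1$. Otherwise $c_a(u)$ vanishes on some $J_i$, so $x(v)\in\mathcal X_i$. Thus $x$ maps the sphere continuously into the unit ball of the union.

Finally, $x(v)_a-x(-v)_a=(c_a(u)+c_a(-u))\,b(v)_a$ and $c_a(u)+c_a(-u)\ge1$. Hence $\|x(v)-x(-v)\|\ge\sqrt3/2$ for every $v$. Apply Borsuk–Ulam to $\Phi\circ x$. ∎

**Lemma 10.** *Given $N$ subspaces of $\mathbb R^D$ of dimension at most $d$, there is $V\in\mathbb R^{D\times d}$ with orthonormal columns such that $\|V^\top x\|\ge\|x\|/(8N^{3/2}d^{5/2})$ on each of them.*

**Proof.** Enlarge the subspaces to dimension $d$. Let $\Gamma$ be a standard Gaussian map from their span to $\mathbb R^d$. Since $\mathbb E\|\Gamma\|_F^2\le Nd^2$, we have $\|\Gamma\|\le2d\sqrt N$ with probability at least $3/4$.

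On each subspace, $\Gamma$ is a $d\times d$ Gaussian matrix. The distance from one column to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $3/4$, all $Nd$ such distances exceed $1/(4Nd)$. Their reciprocals are the row norms of the inverse matrices, so each inverse then has norm at most $4Nd^{3/2}$.

Fix $\Gamma$ in both events, and let $V$ be an orthonormal basis of its row space. The claim follows from $\|\Gamma x\|\le\|\Gamma\|\,\|V^\top x\|$. ∎

The following lemma turns separation at one scale into an autoencoder. Grouping scales by residue classes goes back to [Ass83]. Here an ultrametric makes all coarse scales cancel exactly.

**Lemma 11.** *In the setting of Theorem 5, a $\Lambda$-separating pair yields a lossless autoencoder with $\Phi(x)=(V^\top x,\rho(x))\in\mathbb R^{d+m_1+2m_2}$ and $\rho=0$ on $\mathcal X_1$. Both Lipschitz constants are at most $C(M\Lambda)^3(1+\tau)$.*

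**Proof.** **Step 1: The ultrametric.** Fix $y$. Let $u_{il}$ be the minimum, over paths $i=a_0,\dots,a_s=l$ in $[M]$, of the longest step $\|F_{a_c}y-F_{a_{c+1}}y\|$. Then $u_{ii}=0$, $u_{il}=u_{li}$, and
$$u_{il}\le\max\{u_{ij},u_{jl}\},\qquad\|F_iy-F_ly\|/M\le u_{il}\le\|F_iy-F_ly\|.\tag{B.2}$$
Each $u_{il}$ is $2\tau$-Lipschitz in $y$. Write $u_i=(u_{il})_{l\in[M]}$. By (B.2), $\|u_i-u_j\|_1\le M\|F_iy-F_jy\|$.

**Step 2: Summation over scales.** Let $\psi(a)=\min\{1,(2-a)_+\}$, applied coordinatewise. For $u\in[0,\infty)^M$ with a zero coordinate, put $w(u)=\psi(u)/\|\psi(u)\|_1$. With $b=2M\Lambda$ and $\epsilon\in\{0,1\}$, define
$$H_\epsilon(u)=\sum_{\nu\in2\mathbb Z+\epsilon}b^\nu\big[g(w(u/b^\nu))-g(w(0))\big].$$
Since $\|\psi(u)\|_1\ge1$, we have $\|w(u)-w(u')\|_1\le2\|\psi(u)-\psi(u')\|_1$.

For $0\le a\le a'$, the number $b^\nu|\psi(a/b^\nu)-\psi(a'/b^\nu)|$ is the length of $[a,a']\cap[b^\nu,2b^\nu]$. The intervals $[b^\nu,2b^\nu]$ are disjoint. Hence the series converge absolutely and
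$$\|H_0(u)-H_0(u')\|+\|H_1(u)-H_1(u')\|\le2\Lambda\|u-u'\|_1 .$$
Set $\rho_i(y)=\big(GF_iy,\ 2b^2H_0(u_i),\ 2b^2H_1(u_i)\big)$ and $K=17(M\Lambda)^3$. By Step 1,
$$\operatorname{Lip}(\rho_i)\le2K\tau,\qquad\|\rho_i(y)-\rho_j(y)\|\le K\|F_iy-F_jy\|.\tag{B.3}$$

**Step 3: Separation within a fiber.** We claim that
$$\|\rho_i(y)-\rho_j(y)\|\ge\delta:=\|F_iy-F_jy\|.\tag{B.4}$$
We may assume that $\delta>0$ and that the first alternative of (A.2) fails. Choose $\nu$ with $b^{\nu+1}\le\delta<b^{\nu+2}$, and let $\epsilon$ be its parity. Consider the terms of $H_\epsilon(u_i)-H_\epsilon(u_j)$.

- At a scale $s\ge b^{\nu+2}$, we have $s>u_{ij}$. By (B.2), for each $l$ either $u_{il}=u_{jl}$ or both are at most $s$. Thus $w(u_i/s)=w(u_j/s)$, and the term vanishes.
- At the scale $b^\nu$, every $l$ in the support of $w(u_i/b^\nu)$ has $\|F_ly-F_iy\|\le2Mb^\nu\le\delta/\Lambda$. The same holds for $j$. By (A.2), the term has norm at least $b^\nu$.
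- The image of $g$ has diameter at most $2\Lambda$. The finer terms therefore total at most $4\Lambda b^{\nu-2}\le b^\nu/2$.

Hence $\|H_\epsilon(u_i)-H_\epsilon(u_j)\|\ge b^\nu/2\ge\delta/(2b^2)$, which proves (B.4).

**Step 4: The autoencoder.** On the union of the graphs, put $\rho(Vy+F_iy)=\rho_i(y)-\rho_1(y)$. This is well defined by (B.3), and it vanishes on $\mathcal X_1$.

Let $x=Vy+F_iy$, $x'=Vy'+F_jy'$ and $x''=Vy+F_jy$. Then
$$\|x'-x''\|\le(1+\tau)\|y-y'\|,\qquad\|\rho(x')-\rho(x'')\|\le4K\tau\|y-y'\|,$$
$$\|x-x''\|\le\|\rho(x)-\rho(x'')\|\le K\|x-x''\| .$$
Since $\|y-y'\|\le\|x-x'\|$, it follows that
$$\|\rho(x)-\rho(x')\|\le K(2+5\tau)\|x-x'\|,$$
$$\|x-x'\|\le\|\rho(x)-\rho(x')\|+(1+5K\tau)\|y-y'\| .$$
Extend $\rho$ and the inverse of $\Phi|_{\mathcal X}$ by Kirszbraun's theorem. ∎

## C Proof of Main Results

### C.1 Proof of Section 3.1

**Proof of Theorem 2.** We apply Lemma 9 with $N=d+r$ in two ways and keep the larger $r$. Unused coordinates receive the zero form. If fewer than $M$ sets $J_i$ are constructed, we repeat one of them.

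**Step 1: Few domains.** Let $r=\min\{M-1,\lfloor\sqrt d\rfloor\}$. For $u\ne0$, one of the $r+1$ forms
$$u_1,\ \dots,\ u_r,\ -(u_1+\dots+u_r)\tag{C.1}$$
is negative. Assign each form to its own set $J_i$ of $r$ coordinates. This is possible because $r(r+1)\le N$, and Lemma 9 applies.

If $d<4$ or $M<16\sqrt d$, then $R(d,M)\le\min\{d,M\}\le32r$, so this construction suffices.

**Step 2: Many domains.** Let $d\ge4$ and $M\ge16\sqrt d$. Put
$$j=\big\lfloor\min\{\log_{16}(M/\sqrt d),\,d/4\}\big\rfloor,\qquad m=\big\lfloor\sqrt{d/(4j)}\big\rfloor,\qquad r=jm .$$
Both $j$ and $m$ are at least $1$. Split $u\in\mathbb R^r$ into $m$ blocks of length $j$. On each block, take $2j-1$ forms, any $j$ of which are independent, together with their negatives. On a nonzero block, at most $j-1$ of the original forms vanish, so at least $j$ signed forms are negative. This plays the role of Gale's lemma in [Bár78].

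Assign each signed form to its own $m$ coordinates. This uses $(4j-2)m^2\le d$ coordinates. For each choice of a block and $j$ of its signed forms, let $J_i$ be their $jm$ coordinates. There are at most $m16^j\le M$ such sets, and Lemma 9 applies. Finally, $r\ge\sqrt{dj}/4\ge cR(d,M)$, because $\log(1+M^2/d)\le3\log(M/\sqrt d)$.

**Step 3: Small angles.** A generic $r$-dimensional subspace $W$ is complementary to every $\mathcal X_i$. Apply a linear isomorphism that fixes $\mathcal X_1$ pointwise and maps $W$ onto $\mathcal X_1^\perp$ with norm $\epsilon$. It preserves $k^*$ and turns each $\mathcal X_i$ into a graph over $\mathcal X_1$ whose slope tends to $0$ with $\epsilon$. ∎

**Proof of Theorem 3.** For $\xi\in S^{r-1}$, let $Q(\xi)\in\mathbb R^{2r-1}\subset\mathbb R^{d-1}$ be the coefficient vector of the polynomial $(\sum_a\xi_aX^{a-1})^2$. Then $Q$ is an immersion, and $Q(\xi)=Q(\xi')$ exactly when $\xi'=\pm\xi$. Its image $\Sigma$ is therefore an embedded projective space.

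Fix a small $\epsilon<1/8$, and choose the following smooth maps:

- the nearest-point retraction $\pi$ onto $\Sigma$ from its $3\epsilon$-neighborhood;
- a cutoff $\chi$ that equals $1$ within distance $\epsilon$ of $\Sigma$ and $0$ beyond distance $2\epsilon$;
- a function $\kappa$ supported in $[1/2,2]$ with $\kappa(1)=1$;
- odd functions $c_1,\dots,c_{r+1}$ on $S^{r-1}$, one of which equals $1$ at each point.

The $c_i$ are obtained by composing the forms (C.1) with a smooth odd function that equals $1$ beyond a small positive threshold. For $(y,s)\in\mathbb R^{d-1}\times\mathbb R$, define
$$F_i(y,s)=\chi(y)\kappa(s)\,c_i(\xi)\,\xi,\qquad\text{where }Q(\xi)=\pi(y),$$
and extend by zero. The sign of $\xi$ does not matter, so $F_i$ is smooth. If $y$ is within $\epsilon$ of $\Sigma$, then both points $(y,s,\pm\kappa(s)\xi)$ lie in the union $\mathcal X$ of the graphs.

For a unit vector $(u,a)\in\mathbb R^r\times\mathbb R^d$, put
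$$(y,s)=\big(\min\{1,4\|u\|\}\,Q(u/\|u\|),\ \|u\|\big)+\epsilon a,$$
where the first term is $0$ at $u=0$. If $\|u\|\le1/4$, then $\kappa(s)=0$, and we set $x(u,a)=(y,s,0)$. If $\|u\|\ge1/4$, then $y$ is within $\epsilon$ of $Q(u/\|u\|)$. For small $\epsilon$, exactly one solution of $Q(\xi)=\pi(y)$ has $\langle\xi,u\rangle>0$, and it varies continuously. In this case set $x(u,a)=(y,s,\kappa(s)\xi)$.

The map $x:S^{d+r-1}\to\mathcal X$ is continuous and separates antipodes. Indeed, if $a\ne0$, the base points differ by $2\epsilon a$. If $a=0$, the last components are $u$ and $-u$. Borsuk–Ulam now excludes a continuous injection of $\mathcal X$ into $\mathbb R^{d+r-1}$.

To finish, repeat maps until there are $M$ of them, and replace each $F_i$ by $\eta(F_i-F_1)$ with small $\eta>0$. This changes $\mathcal X$ by a homeomorphism. ∎

### C.2 Proof of Section 3.2

**Proof of Proposition 4.** Each $\rho_i(x)=\|x-\Psi_i(\Phi_0(x))\|$ is $(1+L_0L_1)$-Lipschitz, which bounds $\operatorname{Lip}(\Phi)$. Let $x\in\mathcal X_i$ and $x'\in\mathcal X_j$ with $i\le j$. Since $\rho_i(x)=0$,
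$$\|x-x'\|\le L_1\|\Phi_0(x)-\Phi_0(x')\|+|\rho_i(x')-\rho_i(x)| .$$
If $i=M$, the last term is zero. Otherwise $\rho_i$ is a coordinate of $\Phi$. In both cases $\|x-x'\|\le\sqrt{1+L_1^2}\,\|\Phi(x)-\Phi(x')\|$. Extend the inverse by Kirszbraun's theorem. ∎

**Proof of Theorem 5.** We have $1+\tau\le2/\cos\theta$. By Lemma 11, it suffices to construct a separating pair with $\Lambda\le(2dM)^C$ and with $m_1+2m_2$ at most the stated bound.

First apply Lemma 10 to the ranges of the maps $F_i-F_j$. After scaling, this gives $G$ with $m_1=d$ and $\|G\|\le8M^3d^{5/2}$ for which the first alternative of (A.2) always holds. Thus $r=d$ is achievable with $m_2=0$. For the other bound, we may therefore assume $\log^3(2M)\le d$. Put
$$q=\big\lceil\sqrt d\,\log^{3/2}(2M)\big\rceil\le d,\qquad n=\lceil4d/q\rceil .$$
Let $E$ be the span of the ranges of the $F_l$, so that $\dim E\le Md$.

**Step 1: A small sample controls a typical domain.** Say that a tuple $I=(l_0,\dots,l_n)\in[M]^{n+1}$ *controls* $l$ if there is a subspace $W_{I,l}\subset E$ of dimension at most $q$ such that
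$$\operatorname{dist}(F_ly-F_{l_0}y,\ W_{I,l})^2\le\sum_{a=1}^n\|F_{l_a}y-F_{l_0}y\|^2\qquad\text{for all }y\in\mathbb R^d.\tag{C.2}$$
Fix one such subspace whenever it exists. For $w\in\Delta_M$, define
$$z_l(w)=\mathbb P_{I\sim w^{\otimes(n+1)}}(I\text{ controls }l).$$
We claim that
$$\max_lz_l(w)\ge1/2.\tag{C.3}$$

The proof uses exchangeability of leverage scores, as in [CLM+15]. Draw $l_0,\dots,l_{n+1}$ independently from $w$. For $1\le a\le n+1$, set
$$B_a=F_{l_a}-F_{l_0},\qquad H=\sum_{a=1}^{n+1}B_a^\top B_a,\qquad C_a=B_a(H^\dagger)^{1/2}.$$
Then $\|C_a\|\le1$ and $\sum_a\|C_a\|_F^2=\operatorname{rank}H\le d$. At most $2d/q\le n/2$ indices have $\|C_a\|_F^2>q/2$. By exchangeability, $\|C_{n+1}\|_F^2\le q/2$ with probability at least $1/2$.

On this event, at most $q$ singular values $s_c$ of $C_{n+1}$ satisfy $s_c^2>1/2$. Let $W\subset E$ be spanned by their left singular vectors. Put $v=H^{1/2}y$. Since $\ker H\subset\ker B_{n+1}$, we have $B_{n+1}y=C_{n+1}v$. In a basis of right singular vectors,
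$$\operatorname{dist}(B_{n+1}y,W)^2=\sum_{s_c^2\le1/2}s_c^2v_c^2\le\sum_c(1-s_c^2)v_c^2=\|v\|^2-\|C_{n+1}v\|^2=\sum_{a=1}^n\|B_ay\|^2 .$$
Thus $(l_0,\dots,l_n)$ controls $l_{n+1}$. It follows that $\sum_lw_lz_l(w)\ge1/2$, which proves (C.3).

**Step 2: A hash for clusters that control no common domain.** Let $\beta=\log(100M)$. For $z\in[0,1]^M$, define the unit vector $\varphi(z)=e^{\beta z}/\|e^{\beta z}\|$, with the exponential taken coordinatewise.

By (C.3), $\|e^{\beta z(w)}\|\ge10\sqrt M$. So the part of $\varphi(z(w))$ outside the support of $z(w)$ has norm at most $1/10$. If $z(w)$ and $z(w')$ have disjoint supports, the two unit vectors have inner product at most $1/5$, and hence
$$\|\varphi(z(w))-\varphi(z(w'))\|\ge1 .\tag{C.4}$$

We next build a net by Maurey's empirical method. Draw $N=\lceil1600\beta^2\rceil$ independent tuples from $w^{\otimes(n+1)}$. Let $\widehat z_l$ be the fraction of them that control $l$, and write $z=z(w)$. Hoeffding's lemma gives $\mathbb Ee^{2\beta(\widehat z_l-z_l)}\le e^{\beta^2/(2N)}$. Jensen's inequality gives $\mathbb Ee^{\beta(\widehat z_l-z_l)}\ge1$. Therefore
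$$\mathbb E\|e^{\beta\widehat z}-e^{\beta z}\|^2\le\big(e^{\beta^2/(2N)}-1\big)\|e^{\beta z}\|^2\le\|e^{\beta z}\|^2/1600 .$$
Some outcome thus has $\|\varphi(\widehat z)-\varphi(z)\|\le1/20$. The set $\mathcal N$ of vectors $\varphi(\widehat z)$ arising from all lists of $N$ tuples does not depend on $w$, and $|\mathcal N|\le M^{(n+1)N}$.

As in [CDPW22], apply the Johnson–Lindenstrauss lemma to $\mathcal N$ and extend the resulting map by Kirszbraun's theorem. This gives a $1$-Lipschitz map $J:\mathbb R^M\to\mathbb R^{m_2}$ with $m_2\lesssim n\log^3(2M)$. Define $g(w)=3J(\varphi(z(w)))$. Under (C.4), passing to nearest net points gives
$$\|g(w)-g(w')\|\ge3\Big[\tfrac12\big(1-\tfrac1{10}\big)-\tfrac1{10}\Big]>1 .\tag{C.5}$$

Coupling the tuples shows that $\|z(w)-z(w')\|_\infty\le\frac{n+1}2\|w-w'\|_1$. The derivative of $\varphi$ in a direction $\dot z$ is the orthogonal projection of $(\beta\varphi_l\dot z_l)_l$ onto $\varphi^\perp$, so its norm is at most $\beta\|\dot z\|_\infty$. Hence $g$ is $2\beta(n+1)$-Lipschitz for the $\ell_1$ norm.

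**Step 3: A linear sketch for the remaining clusters.** There are at most $M^{2n+3}$ subspaces $W_{I,l}+W_{I',l}$, each of dimension at most $2q$. Let
$$m_1=\big\lceil32q+32\log(4M^{2n+3})\big\rceil .$$
Let $G_0:E\to\mathbb R^{m_1}$ have independent $\mathcal N(0,1/m_1)$ entries, and extend it by zero on $E^\perp$.

Apply the singular value bound with $s=\sqrt{m_1}/4$. With probability at least $3/4$, we have $\|G_0v\|\ge\|v\|/2$ on all of these subspaces. By Markov's inequality, $\|G_0\|\le\|G_0\|_F\le2\sqrt{Md}$ with probability at least $3/4$. Fix $G_0$ with both properties, and put $G=4G_0$.

**Step 4: The pair is separating.** Let $\Lambda=\max\{72\sqrt{nMd},\,2\beta(n+1)\}$, which bounds both $\|G\|$ and the Lipschitz constant of $g$. Assume (A.1). If $z(w)$ and $z(w')$ have disjoint supports, then (C.5) gives the second alternative of (A.2).

Otherwise, some $l$ is controlled both by a tuple $I$ with entries in $\operatorname{supp}w$ and by a tuple $I'$ with entries in $\operatorname{supp}w'$. By (A.1) and (C.2),
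$$\operatorname{dist}(F_ly-F_iy,\ W_{I,l})\le(1+2\sqrt n)\,\delta/\Lambda\le3\sqrt n\,\delta/\Lambda .$$
The same holds for $j$ and $I'$. Subtracting, we find that $F_iy-F_jy$ is within $\zeta=6\sqrt n\,\delta/\Lambda$ of $W_{I,l}+W_{I',l}$. Therefore
$$\|G_0(F_iy-F_jy)\|\ge\frac{\delta-\zeta}2-2\sqrt{Md}\,\zeta\ge\frac\delta2-3\sqrt{Md}\,\zeta\ge\frac\delta4 .$$
This is the first alternative of (A.2).

Finally, $\Lambda\le(2dM)^C$ and
$$m_1+2m_2\lesssim q+\frac dq\log^3(2M)\lesssim\sqrt d\,\log^{3/2}(2M).\qquad∎$$

**Proof of Corollary 6.** Since $\Psi\circ\Phi$ fixes $\mathcal X$, we have $\|x-\Psi(\Phi(x))\|\le(1+K)\operatorname{dist}(x,\mathcal X)$. This bounds $W_2(p,\Psi_\#\Phi_\#p)$. The triangle inequality and the Lipschitz property of $\Psi$ give the claim. ∎

### C.3 Proof of Section 3.3

**Proof of Proposition 7.** Assume $d_1\ge d_2$. Invariance of domain gives $k^*\ge d_1$. If $\mathcal X_2\subset\mathcal X_1$, the pair $(A_1^\top,A_1)$ attains this bound.

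Otherwise, suppose that $\Phi:\mathcal X\to\mathbb R^{d_1}$ is continuous and injective. By invariance of domain, $\Phi(\mathcal X_1)$ is a neighborhood of $\Phi(0)$. Points of $\mathcal X_2\setminus\mathcal X_1$ near $0$ are mapped into it, which contradicts injectivity. Thus $k^*\ge d_1+1$.

For the upper bound, take orthonormal bases $(u_j)$ of $\mathcal X_1$ and $(v_j)$ of $\mathcal X_2$ consisting of principal vectors, with principal angles $\phi_j\le\pi/2$. Let $V$ have columns $(u_j+v_j)/\|u_j+v_j\|$ for $j\le d_2$, and $u_j$ for $j>d_2$. These columns are orthonormal. The singular values of each $V^\top A_i$ are $\cos(\phi_j/2)$ or $1$.

Apply Proposition 4 with $\Phi_0=V^\top$, $\Psi_i=A_i(V^\top A_i)^\dagger$, $L_0=1$ and $L_1=\sqrt2$. The product of the Lipschitz constants is at most $\sqrt{3(4+2\sqrt2)}<5$. ∎

**Proof of Theorem 8.** All lower bounds follow from Theorem 2, which uses coordinate subspaces. For the upper bounds in (a) and (b), choose $V$ by Lemma 10, so that $1/\cos\theta\le8M^{3/2}d^{5/2}$. Then apply Theorem 5, or Proposition 4 with $\Phi_0=V^\top$ and $\Psi_i=A_i(V^\top A_i)^\dagger$.

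It remains to prove the upper bound in (c). Part (b) gives it when $M\le\sqrt d$ or $R(d,M)=d$, so assume neither holds. Put $q=\lceil R(d,M)\rceil\le d$ and $n=\lceil d/q\rceil$. We may assume $D>d+q$, since otherwise the identity map suffices. After a linear change of coordinates and enlarging the subspaces, $\mathcal X_l=\mathbb R^{S_l}$ with $S_l\subset[D]$ and $|S_l|=d$.

Choose a generic $(d+q)\times D$ matrix and orthonormalize its first $d$ rows. This gives $V$ and $G_0$ such that $V^\top$ is injective on every coordinate subspace of dimension $d$, and $(V^\top,G_0)$ is injective on every coordinate subspace of dimension $d+q$. We construct a separating pair for this $V$. For $w,w'\in\Delta_M$, let
$$B=\Big(\bigcap_{l\in\operatorname{supp}w}S_l\Big)\cup\Big(\bigcap_{l\in\operatorname{supp}w'}S_l\Big).$$

**Step 1: Pairs with $|B|\le d+q$.** Assume (A.1), and write $x_l=Vy+F_ly\in\mathbb R^{S_l}$. Each coordinate outside $B$ vanishes in some $x_l$ with $l\in\operatorname{supp}w$. The same coordinate of $x_i$ therefore has magnitude at most $\delta/\Lambda$, and likewise for $x_j$.

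Since $x_i$ and $x_j$ each have at most $d$ nonzero coordinates, $x_i-x_j$ is within $2\sqrt d\,\delta/\Lambda$ of $\mathbb R^B$. Also $V^\top(x_i-x_j)=0$. There are finitely many sets $B$. Hence there is $c_0>0$, depending only on $V$ and $G_0$, such that $\|G_0(x_i-x_j)\|\ge c_0\delta$ for all sufficiently large $\Lambda$. Take $G=G_0/c_0$ and $m_1=q$.

**Step 2: Pairs with $|B|>d+q$.** We use a localized Gaussian width argument in the style of [Bel19]. Put $f(w)=\sum_lw_l\mathbf 1_{S_l}$ and $v=f(w)-f(w')$. Let
$$\mu_l=|B\setminus S_l|>q,\qquad\mu=\sum_l(w_l+w'_l)\mu_l>2q .$$
Since $|S_l|<|B|$, we have $\|\mathbf 1_{S_l}-\mathbf 1_B\|^2\le2\mu_l$.

For $a\in B$, one of $f(w)_a$ and $f(w')_a$ equals $1$, so $|v_a|=(1-f(w)_a)+(1-f(w')_a)$. Summing gives $\sum_{a\in B}|v_a|=\mu$. As $|B|\le2d$,
$$\|v\|^2\ge\mu^2/(2d)\ge\mu q/d\ge2q^2/d.\tag{C.6}$$

Let $\widehat v$ be the average of $n$ independent copies of $\mathbf 1_{S_l}-\mathbf 1_{S_{l'}}$, where $(l,l')\sim w\otimes w'$. Then $\mathbb E\widehat v=v$ and $\mathbb E\|\widehat v-v\|^2\le2\mu/n\le2\|v\|^2$. In particular, $\mathbb E\|\widehat v\|\le2\|v\|$.

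Let $\mathcal N$ be the set of normalized nonzero vectors $\widehat v$ over all possible samples. It is symmetric and has at most $(e(1+M/n))^{2n}$ elements. For every $\gamma\in\mathbb R^D$,
$$\langle\gamma,v\rangle=\mathbb E\langle\gamma,\widehat v\rangle\le2\|v\|\max_{u\in\mathcal N}\langle\gamma,u\rangle .$$
The directions $v/\|v\|$ of all such pairs therefore have Gaussian width at most $2\sqrt{2\log|\mathcal N|}$. Gordon's inequality gives a matrix $\Gamma$ with $m_2\lesssim n\log(e+M/n)$ rows for which $\|\Gamma v\|/\|v\|$ is bounded away from zero on these pairs. By (C.6), a fixed multiple $g$ of $\Gamma f$ satisfies $\|g(w)-g(w')\|\ge1$ on all of them. If there is no such pair, take $g=0$.

**Step 3: Counting channels.** The pair $(G,g)$ is $\Lambda$-separating for large $\Lambda$. Put $\lambda=\log(1+M^2/d)$, so that $\log2\le\lambda<d$. Then $q\asymp\sqrt{d\lambda}$ and $n\asymp\sqrt{d/\lambda}$. Since $\lambda\le M^2/d$, we have $M/n\lesssim M^2/d$, and so $\log(e+M/n)\lesssim\lambda$. Lemma 11 now gives
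$$k^*(\mathcal X)-d\le q+2m_2\lesssim\sqrt{d\lambda}=R(d,M).\qquad∎$$
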